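# When Tabular Policy Gradient has No Spurious Local Optima: A Classification of Continuous Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which reinforcement learning objectives give tabular policy gradient a landscape without spurious local optima. An objective is any continuous function of the law of a sequence of outcomes from a finite alphabet, and policies have any fixed finite memory. We call the objective *benign* if, in every finite Markov decision process, every locally optimal policy that keeps all available transitions possible (as softmax policies do) is globally optimal. We prove that an objective is benign if and only if it satisfies a quasi-concavity condition and an inequality about a single decision.

The same inequality decides computational complexity. If it holds, the optimal policy value can be approximated to any fixed accuracy in polynomial time. If it fails, approximation to some fixed accuracy is NP-hard. Thus, unless $\mathsf P=\mathsf{NP}$, a concave objective is benign whenever any efficient method can approximate its optimal value. For smooth objectives and stationary policies, the inequality says that every gradient is a sum of Markov rewards with outcome-dependent discounting. Among continuous, monotone, translation-equivariant, risk-averse measures of a finite-horizon return, only the mean and entropic risk are benign for Markov policies and all finite reward sets.

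## 1 Introduction

The expected discounted return of a finite *Markov decision process* (MDP) can be optimized both by value-based methods and by policy gradient methods. Building on Thomas [2014], Xie et al. [n.d.] argued that in this setting, where value-based methods succeed, the policy gradient landscape has no spurious local optima. Global convergence guarantees are now available under coverage assumptions [Agarwal et al., 2021; Bhandari and Russo, 2024], and they extend to concave functions of the discounted occupancy measure [Zhang et al., 2020]. For other objectives there are individual examples of local optima [Huang et al., 2021] and individual hardness results [Mannor and Tsitsiklis, 2011; Gan and Mandal, 2026]. To our knowledge, no necessary and sufficient condition is known. This matters because policy gradient is often chosen precisely when the objective has no Bellman equation.

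We give such a condition for all continuous objectives over a finite outcome alphabet, and for tabular policies with any fixed finite memory (Theorem 1). It concerns local optima that keep all available transitions possible, and it requires no differentiability. We then strengthen the comparison made by Xie et al. For concave objectives, unless $\mathsf P=\mathsf{NP}$, such optima are always global exactly when polynomial-time algorithms of *any* kind can approximate the optimal policy value (Theorem 2). Finally, we make the condition explicit for smooth objectives (Theorem 3) and for a broad class of risk-averse criteria (Theorem 4). The benign class contains objectives that are not functions of any discounted occupancy measure.[1]

[1] The closest characterizations start from different hypotheses. Epstein [1983], Pitis [2019], Shakerinava and Ravanbakhsh [2022] and Bowling et al. [2023] derive rewards with variable discounting from axioms that include expected utility. We assume no such axioms, and obtain this form for the local utilities of Machina [1982]. Kupper and Schachermayer [2009] and Marthe et al. [2023] single out entropic risk by time consistency and by dynamic programming, respectively. Feinberg [1982] and Gimbert [2007] give sufficient conditions for simple policies to be optimal under general criteria, and our Lemma 1 borrows Gimbert's idea of splitting the choices at one state. None of these works characterizes the optimization landscape.

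## 2 Main Results

Fix a finite set $\Sigma$ of *outcomes*, such as rewards, reward vectors or labels. Let $\mathcal P$ be the set of laws on $\Sigma^{\mathbb N}$. Laws converge when the probabilities of all finite prefixes converge, which makes $\mathcal P$ compact and metrizable. An *objective* is a continuous function $F:\mathcal P\to\mathbb R$. Discounted and finite-horizon returns are examples. The long-run average reward is not continuous and is outside our scope.

An MDP has a finite state set $\mathcal S$, finite nonempty action sets $\mathcal A(s)$, an initial distribution $d^0$, and a kernel $p(o,s'|s,a)$ for the outcome $O_t$ and next state $S_{t+1}$.

A *memory* is a map $m$ from finite words over $\Sigma$ to a finite set, such that $m(u)=m(u')$ implies $m(uv)=m(u'v)$ for every word $v$. We fix $m$ throughout. The *index* at time $t$ is the pair $i=(S_t,m(O_0\cdots O_{t-1}))$. A *policy* $\pi\in\Pi$ assigns an action distribution $\pi_i$ to every index. Constant $m$ gives stationary policies, and $m(u)=\min\{|u|,H\}$ gives Markov policies for horizon $H$. We reserve the word *strategy* for an arbitrary randomized, history-dependent rule.

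Writing $P^\pi$ for the law of the outcomes, policy gradient methods maximize

$$J(\pi)\coloneqq F(P^\pi).$$

This quantity is jointly continuous in $\pi$, $p$ and $d^0$.

A policy is *covering* if, at every index, each transition $(o,s')$ that is possible under some action has positive probability under the policy. Softmax policies are always covering, and so is every policy when $p$ is positive. We call $F$ **benign** if, in every MDP, every covering local maximizer of $J$ on $\Pi$ is a global maximizer. Local maximizers need not be strict.[2]

[2] Some coverage condition is needed even for the discounted return [Bhandari and Russo, 2024, Appendix A]. The argument of Xie et al. likewise uses that the state to be improved has positive occupancy.

We write $uQ$ for the law of the word $u$ followed by a sample from $Q$. A law is *finite-state* if it is generated by an MDP with one action per state. Finite-state laws are dense in $\mathcal P$, are closed under mixing and prefixing, and include every $P^\pi$. Given laws $Q_0,Q_1$, we put $Q_y\coloneqq(1-y)Q_0+yQ_1$. Our two conditions are as follows.

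**(C) Semistrict quasi-concavity.** If $P,Q$ are finite-state and $F(Q)>F(P)$, then $F((1-t)P+tQ)>F(P)$ for all $t\in(0,1)$.

**(M) Merging.** For all words with $m(u)=m(u')$, all laws $R,Q_0,Q_1$, and all $\lambda\in(0,1/2]$, the function

$$f(y,y')\coloneqq F\big((1-2\lambda)R+\lambda\,uQ_y+\lambda\,u'Q_{y'}\big)\tag{1}$$

satisfies $f(0,1)\le\max_{y\in[0,1]}f(y,y)$.

Every concave objective satisfies (C). Condition (M) says that, at a single decision, two pasts with the same memory can share one randomized choice without loss. For example, functions of the $\gamma$-discounted occupancy measure of the outcomes satisfy (M), because $y=\gamma^{|u'|}/(\gamma^{|u|}+\gamma^{|u'|})$ leaves that measure unchanged.

Our first lemma lifts (M) to arbitrary MDPs, including those with cycles. Given nonempty compact convex sets $C_i$ of action distributions, a strategy *obeys* $C$ if it uses a distribution in $C_i$ whenever the index is $i$.

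**Lemma 1.** *Suppose (M) holds. For every MDP and every strategy $\sigma$ that obeys $C$, some policy $\pi$ that obeys $C$ has $J(\pi)\ge F(P^\sigma)$.*

*Proof.* A history $h$ lists the states, actions and outcomes up to a current state. Let $i(h)$ be its index. Describe a strategy by the probabilities $x(h,a)$ of seeing $h$ and then taking $a$, and put $x(h)=\sum_a x(h,a)$. Strategies that obey $C$ correspond to the nonnegative solutions of

$$x(s)=d^0(s),\qquad x(haos')=x(h,a)\,p(o,s'|s,a),\qquad x(h,\cdot)\in x(h)\,C_{i(h)},$$

where $s$ in the second equation is the last state of $h$. The solution set $X(C)$ is convex, and compact in the product topology. The outcome law $P^x$ is continuous and affine in $x$. Hence the set $X^*(C)$ of maximizers of $F(P^x)$ is nonempty and compact.

Fix an index $i$ and a linear functional $\ell$ on its action vectors. We claim that for some $x\in X^*(C)$, the numbers $\ell(x(h,\cdot))$ with $i(h)=i$ are all nonnegative or all nonpositive.

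List these histories as $h_1,h_2,\dots$ in order of nondecreasing length. Minimize $|\ell(x(h_1,\cdot))|$ over $X^*(C)$, then minimize $|\ell(x(h_2,\cdot))|$ over the minimizers, and continue. The resulting compact sets are nested, so they share a point $x$.

Suppose that two listed histories satisfy

$$\ell(x(h,\cdot))=x(h)\ell_0<0<x(h')\ell_1=\ell(x(h',\cdot)).$$

Let $u,u'$ be their outcome words, and let $Q_0,Q_1$ be the laws of the future outcomes after $h,h'$. Choose $\lambda>0$ with

$$2\lambda<\min\{x(h),x(h')\},\qquad \lambda(\ell_1-\ell_0)\le\min\{x(h)|\ell_0|,\,x(h')\ell_1\}.\tag{2}$$

The measure $P^x$ dominates both $2\lambda\,uQ_0$ and $2\lambda\,u'Q_1$, and hence their average. Thus $P^x=(1-2\lambda)R+\lambda\,uQ_0+\lambda\,u'Q_1$ for some law $R$.

Let $x^h$ follow $x$, except that on reaching $h$ it switches to the continuation that $x$ uses after $h'$. Define $x^{h'}$ symmetrically. Both lie in $X(C)$, since equal extensions of $h$ and $h'$ have equal indices. By (2), so does the convex combination

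$$x^y\coloneqq x+\frac{\lambda y}{x(h)}(x^h-x)+\frac{\lambda(1-y)}{x(h')}(x^{h'}-x).$$

Its outcome law is $(1-2\lambda)R+\lambda\,uQ_y+\lambda\,u'Q_y$. By (M), some $x^y$ belongs to $X^*(C)$.

The first correction affects only $h$ and its extensions, and the second only $h'$ and its extensions. Among those of $h,h'$ whose correction has a nonzero coefficient, let $\bar h$ be the earliest in the list. No earlier listed history is affected, and $\bar h$ is affected only by its own correction. That correction moves $\ell(x(\bar h,\cdot))$ toward zero by a positive amount of at most $\lambda(\ell_1-\ell_0)$. By (2) its absolute value strictly decreases. This contradicts the choice of $x$ and proves the claim.

Now fix $i$ and an action $a$, and let $c$ be the midpoint of $\{v_a:v\in C_i\}$. Apply the claim to $\ell(v)=v_a-c\sum_bv_b$. It shows that $C_i$ can be replaced by its part with $v_a\le c$ or its part with $v_a\ge c$ without changing the maximum. Repeat this, visiting every pair $(i,a)$ infinitely often. Each $C_i$ shrinks to a point $\pi_i$, and the nested compact sets of maximizers share a point. That point describes the policy $\pi$. $\square$

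We next put a violation of (M) into a form suitable for building MDPs.

**Lemma 2.** *Suppose (M) fails. Then there are words $u,u'$ with $m(u)=m(u')$ and $u'$ nonempty, finite-state laws $R,Q_0,Q_1$, and $\alpha,\alpha'>0$ with $\alpha+\alpha'<1$, such that*

$$g(y,y')\coloneqq F\big((1-\alpha-\alpha')R+\alpha\,uQ_y+\alpha'\,u'Q_{y'}\big)$$

*satisfies*

$$g(\tfrac12,1)>\max\big\{g(y,y'):y,y'\in[0,1],\ y'-y\le\tfrac12-\tfrac1{60}\big\}.\tag{3}$$

*Proof.* Take a function (1) that violates (M). By continuity we may take its laws to be finite-state. We have $u\ne u'$, since otherwise $f(0,1)=f(\frac12,\frac12)$. By symmetry we may assume that $u'$ is nonempty.

Choose $c$ with $\max_yf(y,y)<c<f(0,1)$, and let

$$K\coloneqq\{(y,y'):0\le y\le y'\le1,\ f(y,y')\ge c\},\qquad \psi(y,y')\coloneqq y(1-y').$$

The compact set $K$ misses the diagonal and contains points with $\psi>0$. So $\psi$ is maximized on $K$ at a point $(b,1-a)$ with $0<b<1-a<1$. For small $\varepsilon>0$, the map

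$$T(y,y')\coloneqq\big(b+\varepsilon b(y-\tfrac12),\ 1-a+\varepsilon a(y'-1)\big)$$

sends the unit square into the open triangle $\{0<y<y'<1\}$. Put $g=f\circ T$, so that $g(\frac12,1)\ge c$.

If $y'-y\le\frac12-\frac1{60}$ and $\varepsilon<\frac1{30}$, then

$$\psi(T(y,y'))=ab\big(1+\varepsilon(y-\tfrac12)\big)\big(1+\varepsilon(1-y')\big)\ge ab\Big(1+\frac{\varepsilon}{60}-\frac{\varepsilon^2}2\Big)>ab.$$

Hence $T(y,y')\notin K$, and so $g(y,y')<c$. This gives (3).

Finally, $Q_{b+\varepsilon b(y-1/2)}=\varepsilon b\,Q_y+(1-\varepsilon b)Q_{\tilde y}$, where $\tilde y$ does not depend on $y$ and lies in $(0,1)$ for small $\varepsilon$. The second coordinate decomposes in the same way. Absorbing the fixed terms into $R$ gives the stated form, with $\alpha=\lambda\varepsilon b$ and $\alpha'=\lambda\varepsilon a$. $\square$

The data of Lemma 2 define a family of *routing MDPs*. Such an MDP has *choice states* with a distribution $\omega$, and *routers* with a distribution $\nu$. Each action of a router specifies a distribution over choice states. An episode begins in one of three ways:

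- With probability $1-\alpha-\alpha'$, it generates $R$ without any decision.
- With probability $\alpha$, it emits $u$ and enters a choice state drawn from $\omega$.
- With probability $\alpha'$, it starts at a router drawn from $\nu$. It then emits $u'$ and enters a choice state drawn according to the router's action. This is possible because $u'$ is nonempty.

Each choice state $j$ has two actions, which generate $Q_0$ and $Q_1$ without further decisions. Since $m(u)=m(u')$, a policy selects $Q_1$ at $j$ with a single probability $y_j$. Therefore

$$J(\pi)=g(y,y'),\qquad y=\sum_j\omega_jy_j,\qquad y'=\mathbf E[y_j\mid\text{the episode starts at a router}].\tag{4}$$

**Lemma 3.** *Suppose (M) fails. Then there is an MDP with positive $d^0$ and $p$, in which three states have two actions and all others have one, and a relatively open set $V\subset\Pi$, such that*

$$\max_{\partial V}J<\max_{\overline V}J<\max_\Pi J.\tag{5}$$

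*In particular, $F$ is not benign.*

*Proof.* Use two choice states with uniform $\omega$, and one router. If the router sends the episode to the second choice state with probability $(1+z)/2$, then

$$y=\frac{y_1+y_2}2,\qquad y'=y+z\,\frac{y_2-y_1}2.$$

The function $G(z)\coloneqq\max_{y_1,y_2}g(y,y')$ is continuous and even on $[-1,1]$. By (3), $G(0)<g(\frac12,1)\le G(1)$. By the intermediate value theorem, some $\kappa\in(0,1)$ satisfies

$$G(0)<\max_{-\kappa\le z\le0}G(z)<G(1).$$

Give the router the two actions $z=-\kappa$ and $z=1$. Let $V$ be the set of policies whose action distribution at the router, with the initial memory, gives $z<0$. Then (5) holds.

A small perturbation of $d^0$ and $p$ changes $J$ uniformly little on $\Pi$. We can therefore make both positive while preserving (5). A maximizer of $J$ on $\overline V$ then lies in $V$, so it is a covering local maximizer that is not global. $\square$

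We can now classify the benign objectives.

**Theorem 1.** *For any finite outcome alphabet and any finite memory, a continuous objective is benign if and only if it satisfies (C) and (M).*

*Proof.* Assume (C) and (M). Let $\pi$ be covering and let $J(\pi^*)>J(\pi)$. Let the strategy $\tau$ follow $\pi^*$ for $H$ steps and $\pi$ afterward. Its law is finite-state, and $F(P^\tau)>J(\pi)$ for large $H$ by continuity. Fix such an $H$. By (C),

$$F\big((1-\varepsilon)P^\pi+\varepsilon P^\tau\big)>J(\pi)\qquad\text{for all }\varepsilon\in(0,1).\tag{6}$$

We realize this mixture as in Kuhn [1953]. For a finite sequence $\xi$ of states and outcomes, put

$$w(\xi)\coloneqq\frac{\varepsilon\Pr^\tau(\xi)}{(1-\varepsilon)\Pr^\pi(\xi)+\varepsilon\Pr^\tau(\xi)},$$

with $0/0=0$. Let $\sigma$ play $(1-w(\xi))\pi_i+w(\xi)\pi_i^*$ after $\xi$ at times $t<H$, and $\pi_i$ afterward. Induction on the length of $\xi$ gives $\Pr^\sigma(\xi)=(1-\varepsilon)\Pr^\pi(\xi)+\varepsilon\Pr^\tau(\xi)$. So $P^\sigma$ is the mixture in (6).

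Because $\pi$ is covering, $\Pr^\tau(\xi)>0$ implies $\Pr^\pi(\xi)>0$. Only finitely many $\xi$ occur before time $H$. Hence, for any $\eta\in(0,1)$ and all small $\varepsilon$, the strategy $\sigma$ obeys

$$C_i=\{(1-w)\pi_i+w\pi^*_i:0\le w\le\eta\}.$$

By Lemma 1 and (6), some policy that obeys $C$ is strictly better than $\pi$. As $\eta$ is arbitrary, $\pi$ is not a local maximizer.

Conversely, Lemma 3 shows that (M) is necessary. Suppose (C) fails for $P,Q$, and let $\phi(t)=F((1-t)P+tQ)$. Then $\phi(t_0)\le\phi(0)<\phi(1)$ for some $t_0\in(0,1)$. For $a\in[0,1)$, consider an MDP with a single initial decision. Its two actions run the chain generating $Q$ with probabilities $a$ and $1$, and otherwise run the chain generating $P$. The landscape is $\phi$ on $[a,1]$, and each point of $[a,1]\cap(0,1)$ is given by a covering policy.

If $\phi$ is constant on $[0,t_0]$, take $a=0$. Then $t_0/2$ is a spurious local maximizer.

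Otherwise there are $t_1<t_2\le t_0$ with $\phi(t_1)>\phi(t_2)$ and $\phi(t_2)\le\phi(0)$. Indeed, take $t_1=0$ if $\phi$ drops below $\phi(0)$ on $[0,t_0]$, and take $t_2=t_0$ if it does not. By continuity, some $a\in(t_1,t_2)$ satisfies

$$\phi(t_2)<\max_{[a,t_2]}\phi<\phi(1).$$

A maximizer on $[a,t_2]$ is then a covering spurious local maximizer on $[a,1]$. $\square$

Condition (M) also separates easy problems from hard ones. Below, $\Sigma$, $m$, $F$ and the accuracy are fixed, and the input is an MDP with rational probabilities.

**Theorem 2.** *Let $F$ be a continuous objective.*

*(a) If (M) holds, then in every MDP some policy is optimal among all strategies. For every $\varepsilon>0$, the value $\max_\Pi J$ can be computed to additive error $\varepsilon$ in polynomial time.*

*(b) If (M) fails, then in some MDP a strategy beats every policy. For some $\varepsilon>0$, computing $\max_\Pi J$ to additive error $\varepsilon$ is NP-hard, even with at most three actions per state.*

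*Consequently, if $F$ satisfies (C) and $\mathsf P\ne\mathsf{NP}$, then $F$ is benign if and only if $\max_\Pi J$ can be approximated to every fixed accuracy in polynomial time.*

*Proof.* (a) The first assertion is Lemma 1 with unrestricted $C_i$.

By uniform continuity, there are $H$ and a finite cover of the simplex on $\Sigma^H$ by rational boxes with the following property: $F$ varies by at most $\varepsilon/2$ over the laws whose first $H$ outcomes have their distribution in any one box. For each box, store a rational number within $\varepsilon$ of all these values. This finite table does not depend on the input.

For words $v$ with $|v|<H$, let $x(v,s,a)$ be the probability of emitting $v$, arriving in $s$, and taking $a$. The arrays attainable by strategies are exactly the nonnegative solutions of

$$\sum_ax(\emptyset,s,a)=d^0(s),\qquad\sum_{a'}x(vo,s',a')=\sum_{s,a}x(v,s,a)\,p(o,s'|s,a)\quad(|v|<H-1).$$

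The distribution of the first $H$ outcomes is linear in $x$. So a linear program of polynomial size decides whether a given box is attainable. Output the largest number stored for an attainable box.

(b) Take a violation (1) with finite-state laws. Let an MDP generate $R$ with probability $1-2\lambda$, and otherwise emit $u$ or $u'$ with equal probability and enter a common choice state. A strategy attains $f(0,1)$, whereas policies attain only the values $f(y,y)$.

For hardness we use the following result of Håstad [2001]. Given a CNF formula with three literals per clause, it is NP-hard to distinguish the case where the formula is satisfiable from the case where no assignment satisfies more than $9/10$ of its clauses.

Since (3) is strict, we may take all probabilities in Lemma 2 to be rational. Given a formula with $n$ clauses, let $w_v$ be the number of occurrences of the variable $v$, divided by $3n$. Build the following routing MDP:

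- Each of the two literals of $v$ is a choice state with weight $w_v/2$.
- Each variable $v$ is a router with weight $5w_v/6$, whose actions lead to its two literals.
- Each clause is a router with weight $1/(6n)$, whose actions lead to its three literals.

If the formula is satisfiable, set $y_j=1$ on true literals and $y_j=0$ on false ones, and let every router pick a true literal. By (4), $J=g(\frac12,1)$.

Suppose instead that at most $9/10$ of the clauses can be satisfied. Consider a deterministic policy, and call a literal $j$ *active* if $y_j=1$. Let $b$ be the total $w$-weight of the variables with two active literals, and $e$ that of the variables with none. Then $y=\frac12+\frac{b-e}2$.

Choose an assignment that makes the active literal of a variable true whenever there is exactly one. A clause with an active literal is either satisfied or contains a variable with two active literals. At most $3nb$ clauses contain such a variable. Hence

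$$y'\le\frac56(1-e)+\frac16\Big(\frac9{10}+3b\Big),\qquad\text{and so}\qquad y'-y\le\frac12-\frac1{60}-\frac e3.$$

The quantity $y'-y$ is affine in each state's action distribution separately. Therefore $y'-y\le\frac12-\frac1{60}$ for randomized policies too. By (3) and (4), the optimal values in the two cases are separated by a fixed gap that does not depend on the formula.

The last assertion follows from (a), (b) and Theorem 1. $\square$

We now identify (M) for differentiable objectives. Write $\langle U,P\rangle=\int U\,dP$. Call $F$ *smooth* if there are continuous functions $U_P$ on $\Sigma^{\mathbb N}$, depending continuously on $P$ in the supremum norm, such that

$$F(Q)-F(P)=\int_0^1\langle U_{(1-t)P+tQ},\,Q-P\rangle\,dt.\tag{7}$$

We call $U_P$ the *gradient* at $P$. A *Markov return* is a function

$$U(o_0o_1\cdots)=\sum_{t\ge0}\gamma(o_0)\cdots\gamma(o_{t-1})\,r(o_t),\qquad r:\Sigma\to\mathbb R,\quad\gamma:\Sigma\to[0,1).\tag{8}$$

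**Theorem 3.** *A smooth objective satisfies (M) if and only if, for every $P$ and all words with $m(u)=m(u')$, the functions $U_P(u\,\cdot)$ and $U_P(u'\,\cdot)$ are nonnegative multiples of a common function, up to additive constants. For stationary policies, this holds if and only if every $U_P$ is a Markov return.*

*Proof.* Two linear functionals have a nonnegative product everywhere exactly when they are nonnegative multiples of one functional. Applying this to signed measures of total mass zero, the stated condition is equivalent to

$$\langle U_P,u\delta\rangle\,\langle U_P,u'\delta\rangle\ge0\qquad\text{for all }\delta=Q_1-Q_0.\tag{9}$$

By (7), the partial derivatives of (1) are $\lambda\langle U,u\delta\rangle$ and $\lambda\langle U,u'\delta\rangle$, where $U$ is the gradient at the argument of $F$.

Suppose (9) fails. After exchanging $Q_0$ and $Q_1$ if necessary, $\langle U_P,u\delta\rangle<0<\langle U_P,u'\delta\rangle$. Take $R=P$ and $\lambda$ small. Then $\partial_yf<0<\partial_{y'}f$ on the whole square, so (M) fails.

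Suppose (M) fails. For small $\varepsilon>0$, the function $f(y,y')+\varepsilon\log(y(1-y'))$ exceeds $\max_yf(y,y)$ somewhere on the triangle $\{0\le y\le y'\le1\}$. Its maximum over that triangle is therefore attained in the interior. At that point $\partial_yf=-\varepsilon/y<0$ and $\partial_{y'}f=\varepsilon/(1-y')>0$, so (9) fails.

Now let $m$ be constant. A Markov return clearly satisfies the condition. Conversely, let $U=U_P$ satisfy it. If $U$ is constant, it has the form (8) with $\gamma=0$. Otherwise, comparing a letter $o$ with the empty word gives

$$U(o\,\cdot)=r(o)+\gamma(o)U(\cdot),\qquad\gamma(o)\ge0.$$

Write $\operatorname{osc}U=\max U-\min U$. Then $\gamma(o)^n\operatorname{osc}U=\operatorname{osc}U(o^n\cdot)$, which tends to zero by continuity. Hence $\gamma(o)<1$, and iterating the recursion gives (8). $\square$

In particular, for continuous $U$, *the expected utility $\langle U,P\rangle$ is benign for stationary policies if and only if $U$ is a Markov return.* For expected utilities, then, the implication of Xie et al. has an exact converse: a benign landscape forces a Bellman equation. For instance, take $U=\sum_tw_tr(o_t)$ with nonconstant $r$ and positive summable weights. The recursion above forces $w_{t+1}=\gamma w_t$. Every other such discount sequence has spurious local optima and an NP-hard stationary planning problem.

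For nonlinear objectives, both $r$ and $\gamma$ may depend on $P$. The single-state improvement argument of Xie et al. still applies.

**Corollary 1.** *Let $F$ be smooth, concave, and benign for stationary policies. Let $J(\pi^*)>J(\pi)$, and let $\bar\gamma<1$ be the largest discount of the Markov return $U_{P^\pi}$. Then at some state $s$, the derivative of $J$ in the direction $\pi^*_s-\pi_s$ is at least*

$$d^0(s)(1-\bar\gamma)\big(J(\pi^*)-J(\pi)\big).$$

*If $d^0$ is positive, every first-order stationary policy, covering or not, is therefore optimal.*

*Proof.* Put $U=U_{P^\pi}$. Concavity gives $0<J(\pi^*)-J(\pi)\le\langle U,P^{\pi^*}-P^\pi\rangle$, so $U$ is nonconstant. Let $q^\pi_s$ be the vector of action values for (8), and let

$$d^{\pi'}(s)=\mathbf E^{\pi'}\sum_t\gamma(O_0)\cdots\gamma(O_{t-1})\mathbf 1\{S_t=s\}.$$

Telescoping the Bellman equation, as in Kakade and Langford [2002], gives

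$$\langle U,P^{\pi'}-P^\pi\rangle=\sum_sd^{\pi'}(s)\,\langle\pi'_s-\pi_s,q^\pi_s\rangle.\tag{10}$$

Since $\sum_sd^{\pi^*}(s)\le1/(1-\bar\gamma)$, some state has $\langle\pi^*_s-\pi_s,q^\pi_s\rangle\ge(1-\bar\gamma)(J(\pi^*)-J(\pi))$.

Move $\pi_s$ by $\varepsilon(\pi^*_s-\pi_s)$, and apply (10) to each gradient in the integral (7). The parameters of a nonconstant Markov return depend continuously on it, because $\gamma(o)=\operatorname{osc}U(o\,\cdot)/\operatorname{osc}U$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives the derivative $d^\pi(s)\langle\pi^*_s-\pi_s,q^\pi_s\rangle$. Finally, $d^\pi(s)\ge d^0(s)$. $\square$

The freedom in $\gamma$ yields benign objectives outside the framework of Zhang et al. [2020]. Take $\Sigma=\{0,1\}$ and, in the spirit of Chambers and Echenique [2018], guard against a misspecified discount factor:

$$F(P)=\min_{1/4\le\gamma\le3/4}\Big\{\mathbf E_P\sum_t\gamma^tO_t+(\gamma-\tfrac12)^2\Big\}.$$

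This objective is concave. The expression in braces is strictly convex in $\gamma$, so its minimizer $\gamma(P)$ is unique and continuous. By Danskin's theorem, $F$ is smooth with $U_P=\sum_t\gamma(P)^to_t$. It is therefore benign for stationary policies.

If $F$ were a function of one discounted occupancy measure, each $\langle U_P,\cdot\rangle$ would be an affine function of that measure, and all gradients would share one discount. However, $\gamma(P)$ equals $1/2$ on the all-zero sequence and $1/4$ on the all-one sequence.

Risk-averse criteria are much more rigid. Let $\rho$ assign a number to each finitely supported law on $\mathbb R$, and write $\rho(X)$ for its value at the law of $X$. We call $\rho$ a *risk-averse measure* if:

- it is continuous on the simplex of laws on each finite set;
- $X\le Y$ implies $\rho(X)\le\rho(Y)$;
- $\rho(X+c)=\rho(X)+c$ and $\rho(0)=0$;
- $\rho(X)\le\mathbf EX$.

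The *entropic* measures are $\rho_\beta(X)=-\beta^{-1}\log\mathbf Ee^{-\beta X}$, with $\rho_0(X)=\mathbf EX$.

**Theorem 4.** *Let $\rho$ be a risk-averse measure, and consider the objective $\rho(O_0+\cdots+O_{H-1})$ with Markov policies. If it is benign for $H=2$ and every finite $\Sigma\subset\mathbb R$, then $\rho=\rho_\beta$ for some $\beta\in[0,\infty)$. Conversely, these measures are benign for every $H$ and every finite $\Sigma$.*

*Proof.* For the converse, the objective is a strictly increasing function of the expectation of $-\exp(-\beta\sum_{t<H}O_t)$, or of $\sum_{t<H}O_t$ when $\beta=0$. These expectations are benign by Theorems 1 and 3.

Now assume benignity for $H=2$. By Theorem 1, $\rho$ satisfies (C) on finitely supported laws. It is then also quasi-concave. Otherwise some segment would have an interior point $B$ with a value below both endpoint values. By continuity, a point $B'$ between $B$ and one endpoint would have a value above $\rho(B)$ and below both endpoint values. This contradicts (C) for $B'$ and the other endpoint.

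It suffices to find $\beta\ge0$ such that

$$|\rho(X)-\rho_\beta(X)|\le1\qquad\text{for all integer-valued }X.\tag{11}$$

Indeed, $X\mapsto\rho(\eta X)/\eta$ satisfies the same hypotheses for every $\eta>0$. Applying (11) to it and rounding down to $\eta\mathbb Z$ gives $|\rho-\rho_{\beta_\eta}|\le2\eta$ on all finitely supported laws. Let $\eta\to0$ along a sequence with $\beta_\eta\to\beta\in[0,\infty]$. Then $\rho=\rho_\beta$. The case $\beta=\infty$ gives the minimum of the support, which is not continuous.

Call a law $P$ *regular* if its support is an integer interval $G=\{n,\dots,N\}$ with at least four points and $\rho(P)<N-1$. Every finitely supported integer law is a limit of regular laws with a common support. Write $\delta_k$ for the point mass at $k$.

A nonconstant function $U$ on a finite integer interval $G'\supseteq G$ *supports $P$ on $G'$* if $\langle U,R\rangle\ge\langle U,P\rangle$ for all laws $R$ on $G'$ with $\rho(R)>\rho(P)$. Mixing $R$ with a little of $\delta_N$ and using (C), the inequality also holds when $\rho(R)=\rho(P)$.

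*Step 1: supporting functions have geometric increments, with a unique ratio.* Quasi-concavity and the separation theorem give a function $U$ that supports $P$ on $G$. Moving mass upward does not decrease $\rho$, so the increments $D_k=U(k+1)-U(k)$ are nonnegative.

Let $Q_0,Q_1$ be laws on $G\setminus\{N\}$, let $\Delta=Q_1-Q_0$, and let a superscript $+$ denote translation by one. For small $\lambda$ we can write $P=(1-2\lambda)R+\lambda Q_0+\lambda Q_1^+$. Condition (M), with first rewards $u=0$ and $u'=1$, gives $y\in[0,1]$ with

$$y\langle U,\Delta\rangle\ge(1-y)\langle U,\Delta^+\rangle.$$

This excludes $\langle U,\Delta\rangle<0<\langle U,\Delta^+\rangle$. As in Theorem 3, the vectors $(D_n,\dots,D_{N-2})$ and $(D_{n+1},\dots,D_{N-1})$ are nonnegative multiples of one vector.

Since $\rho(\delta_{N-1})>\rho(P)$, we have $U(N-1)\ge\langle U,P\rangle$, and hence

$$P(N)\,D_{N-1}\le\sum_{k<N-1}D_k.\tag{12}$$

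So the first vector is nonzero, and $D_{k+1}=tD_k$ for some $t\ge0$. If two supporting functions had different ratios, their sum would support $P$ but violate $D_nD_{n+2}=D_{n+1}^2$. The ratio is therefore unique, and we denote it by $t(P)$.

*Step 2: the ratio is continuous, and the support is global.* Let $P_j\to P$ be laws with support exactly $G'\supseteq G$. For large $j$ we have $\rho(P_j)<N-1$. So $P_j$ is regular and satisfies (12) with the same $N$. Summing the geometric series gives $t(P_j)\le1+1/P_j(N)$.

Normalize the supporting functions to have first value zero and first increment one. For any limit point $t$ of $t(P_j)$, they converge along a subsequence to a function with ratio $t$ that supports $P$ on $G'$.

If $\min G'<n$, then $t>0$. Otherwise the limit would be $\mathbf 1\{k>\min G'\}$, and a law near $\delta_N$ with some mass at $\min G'$ would violate the support inequality. In every case, then, the limit is nonconstant on $G$, and Step 1 gives $t=t(P)$.

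Thus $t(P_j)\to t(P)$. Since $G'$ was arbitrary, $t(P)>0$. Moreover, with $U_t(k)=(1-t^k)/(1-t)$ and $U_1(k)=k$,

$$\rho(R)\ge\rho(P)\ \Longrightarrow\ \langle U_{t(P)},R\rangle\ge\langle U_{t(P)},P\rangle\tag{13}$$

for all finitely supported integer laws $R$. The conclusion of (13) says that $\rho_\beta(R)\ge\rho_\beta(P)$ for $\beta=-\log t(P)\in\mathbb R$. Translating an arbitrary integer law $R$ by $\lceil\rho(P)-\rho(R)\rceil$, we obtain

$$\rho(R)-\rho(P)\le\rho_\beta(R)-\rho_\beta(P)+1.\tag{14}$$

*Step 3: no regular laws $P,P'$ satisfy $t(P')<\min\{t(P),1\}$.* Suppose that they do, and choose $t(P')<a<b<\min\{t(P),1\}$. We add a rare catastrophe to $P$. For large $L$, let $W_L$ be uniform on $\{-L,\dots,n-1\}$, and put

$$P_w=(1-w)P+wW_L,\qquad0\le w\le a^L.$$

Monotonicity gives $\rho(P_w)\le\rho(P)$, so $P_w$ is regular. By Step 2, $t(P_w)$ is continuous in $w$.

For $t\in[b,t(P)+1]$, the function $|U_t|$ is $O(Lb^{-L})$ on $\{-L,\dots,N\}$. Since $a<b$,

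$$\langle U_t,P_w-P\rangle\to0\quad\text{as }L\to\infty,\text{ uniformly in these }t\text{ and }w.\tag{15}$$

On the other hand, $U_{t(P')}$ is bounded above and $U_{t(P')}(-L)\le-t(P')^{-L}$. Since $a>t(P')$, we get $\langle U_{t(P')},P_{a^L}\rangle\to-\infty$. Applying (14) at $P'$ gives $\rho(P_{a^L})\to-\infty$.

For large $L$ there is therefore a first $w=w_L$ at which $t(P_w)\in\{b,t(P)+1\}$ or $\rho(P_w)=\rho(P)-1$. Pass to a subsequence on which

$$t(P_{w_L})\to t^*\in[b,t(P)+1],\qquad\rho(P_{w_L})\to\rho^*\in[\rho(P)-1,\rho(P)].$$

Either $t^*\ne t(P)$ or $\rho^*<\rho(P)$. By (13) at $P_{w_L}$ and (15),

$$\langle U_{t^*},R\rangle\ge\langle U_{t^*},P\rangle\qquad\text{for all }R\text{ on }G\text{ with }\rho(R)>\rho^*.$$

So $U_{t^*}$ supports $P$. This forces $t^*=t(P)$, and hence $\rho^*<\rho(P)$. The last inequality then holds for all $R$ on $G$ near $P$. That is impossible, because $P$ has full support on $G$ and $U_{t^*}$ is nonconstant.

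*Step 4: conclusion.* By Step 3, either $t(P)\ge1$ for all regular $P$, or $t(P)$ is a constant below one. Taking $R=\delta_0$ in (14) gives $\rho(P)\ge\rho_\beta(P)-1$, where $\beta=-\log t(P)$.

In the first case $\beta\le0$, so Jensen's inequality and risk aversion give $\rho_0-1\le\rho\le\rho_0$ on regular laws. In the second case $\beta>0$ is fixed, and letting regular $P$ tend to $\delta_0$ in (14) gives $\rho\le\rho_\beta+1$. In both cases (11) follows by continuity. $\square$

Thus conditional value-at-risk and entropic value-at-risk, at any level in $(0,1)$, have spurious local optima already at horizon two. The latter has them even though it always admits an optimal Markov policy [Hau et al., 2023].

We close with softmax policies, $\pi_{\theta,i}(a)\propto\exp(\theta_{i,a})$. The map $\theta\mapsto\pi_\theta$ is continuous and open onto the relative interior of $\Pi$, where every policy is covering. Hence, under (C) and (M), every local maximizer in $\theta$ is global, in every MDP and for every initial distribution. When (M) fails, the set $\{\pi\in V:J(\pi)>\max_{\partial V}J\}$ from Lemma 3 is nonempty and open, so it contains softmax policies. A continuous parameter path that starts there and never decreases $J$ cannot leave $V$, and its value stays bounded away from the optimum.

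## References

Agarwal, A., Kakade, S. M., Lee, J. D., and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *Journal of Machine Learning Research*, 22(98):1–76.

Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*, 72(5). arXiv:1906.01786.

Bowling, M., Martin, J. D., Abel, D., and Dabney, W. (2023). Settling the reward hypothesis. In *International Conference on Machine Learning*.

Chambers, C. P. and Echenique, F. (2018). On multiple discount rates. *Econometrica*, 86(4):1325–1346.

Epstein, L. G. (1983). Stationary cardinal utility and optimal growth under uncertainty. *Journal of Economic Theory*, 31(1):133–152.

Feinberg, E. A. (1982). Controlled Markov processes with arbitrary numerical criteria. *Theory of Probability and Its Applications*, 27(3):486–503.

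Gan, J. and Mandal, D. (2026). Subprocess-constrained Markov decision processes. *arXiv preprint arXiv:2611.21471*.

Gimbert, H. (2007). Pure stationary optimal strategies in Markov decision processes. In *Symposium on Theoretical Aspects of Computer Science*.

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859.

Hau, J. L., Petrik, M., and Ghavamzadeh, M. (2023). Entropic risk optimization in discounted MDPs. In *International Conference on Artificial Intelligence and Statistics*.

Huang, A., Leqi, L., Lipton, Z. C., and Azizzadenesheli, K. (2021). On the convergence and optimality of policy gradient for Markov coherent risk. *arXiv preprint arXiv:2103.02827*.

Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*.

Kuhn, H. W. (1953). Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pages 193–216.

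Kupper, M. and Schachermayer, W. (2009). Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2(3):189–210.

Machina, M. J. (1982). "Expected utility" analysis without the independence axiom. *Econometrica*, 50(2):277–323.

Mannor, S. and Tsitsiklis, J. N. (2011). Mean-variance optimization in Markov decision processes. In *International Conference on Machine Learning*.

Marthe, A., Garivier, A., and Vernade, C. (2023). Beyond average return in Markov decision processes. In *Advances in Neural Information Processing Systems*.

Pitis, S. (2019). Rethinking the discount factor in reinforcement learning: A decision theoretic approach. In *AAAI Conference on Artificial Intelligence*.

Shakerinava, M. and Ravanbakhsh, S. (2022). Utility theory for sequential decision making. In *International Conference on Machine Learning*.

Thomas, P. S. (2014). Bias in natural actor-critic algorithms. In *International Conference on Machine Learning*.

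Xie, T., Bai, Y., and Thomas, P. S. (n.d.). Policy gradient has no spurious local optima. Manuscript.

Zhang, J., Koppel, A., Bedi, A. S., Szepesvári, C., and Wang, M. (2020). Variational policy gradient method for reinforcement learning with general utilities. In *Advances in Neural Information Processing Systems*.
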